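# The Approximation Threshold for Reducing the Fisher Information Ratio in Batch Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pool-based active learners often choose a batch of queries by minimizing a Monte-Carlo estimate of the Fisher information ratio (FIR). Sourati et al. showed that this objective has a submodular surrogate under any discriminative classifier, so greedy selection attains a fraction $1-1/e$ of the best improvement in the surrogate. We determine what fraction is attainable for FIR itself. For binary classifiers with $d$ parameters, batches of size $k<d$ and small diagonal loading, it is

$$1-\left(\frac{\sqrt{d-k}}{\sqrt{d-k}+\sqrt{k}}\right)^{2}.$$

A deterministic polynomial-time algorithm attains this value. For every fixed ratio $d/k$, no polynomial-time algorithm exceeds it by a constant unless NP = RP, even for logistic regression on a well-conditioned pool. Hence the guarantee $1-1/e$ is out of reach once $d/k>3.38$. When $d\ge43k$, the threshold is exact for arbitrary loading. With $c$ classes, it is asymptotic to $2\sqrt{k/((c-1)d)}$ as $d/k$ grows.

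## 1 Introduction

An *active learner* chooses which unlabeled samples to send to an oracle for labeling. In the *pool-based batch* setting, it selects $k$ samples from a finite pool before updating its classifier. Such a learner needs an objective that scores batches and an algorithm that finds a batch with a good score. This paper concerns the limits of the algorithm when the objective is the *Fisher information ratio* (FIR).

FIR compares the Fisher information of the queries with that of the test distribution. Zhang and Oles [26] proposed it for classification, and Chaudhuri et al. [8] related it to the finite-sample risk of maximum likelihood. Sourati et al. [25] showed that it bounds the expected asymptotic variance of the log-likelihood ratio.

Sourati et al. also studied its optimization. Extending the work of Hoi et al. [18] on logistic regression, they approximated the Monte-Carlo FIR of any discriminative classifier by a monotone submodular function. Greedy selection achieves a fraction $1-1/e$ of the best improvement of that function over the empty batch [22]. The approximation is justified when the information matrix of the batch is well conditioned. This leaves open what can be guaranteed for FIR itself, particularly when the model has more parameters than one batch can determine.

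Later work does not settle the question. Rounding methods for experimental design are nearly optimal when the batch is larger than the dimension [1] or an effective dimension [12]. Greedy selection has guarantees for the decrease of trace criteria [6, 7] and for their final value [21], but these depend on the data and degenerate as the regularization vanishes. Bansal and Xu [5] proved strong inapproximability for A-optimal design, under partition constraints.

As the regularization vanishes, the binary problem becomes column subset selection, in the maximization form studied by Altschuler et al. [2]. They showed that greedy selection approaches the optimum when given extra columns, whose number depends on the conditioning of the optimal subset. They also noted a $1-1/e$ hardness bound when the target and the candidate columns may differ. For the minimization form, Çivril [9] excluded an approximation scheme under the Unique Games Conjecture. Volume sampling is optimal relative to the singular value decomposition [15, 17], but that comparison does not limit performance relative to the best *subset*.

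We determine the best polynomial-time guarantee relative to the best batch. Our contributions are:

- A computational lower bound for reducing FIR, given by an explicit function of $d/k$ and $c$ (Theorem 3).
- A deterministic algorithm for any discriminative classifier. For small loading, it matches the bound exactly when $c=2$ and asymptotically when $c>2$ (Theorem 4).
- A matching guarantee for arbitrary loading when $c=2$ and $d\ge43k$ (Theorem 5).
- An analysis of existing methods. Maximizing the surrogate gives no positive guarantee for FIR, whereas greedy minimization of FIR itself is asymptotically optimal for vanishing loading (Section 5.2).

Sections 2 and 3 give the framework and the published results we use. Section 4 proves the lower bound, and Section 5 treats algorithms. Longer proofs are in the appendices.

## 2 The Framework and Assumptions

Consider a classifier $p(y|x,\theta)$ with $c$ classes and $\theta\in\mathbb R^d$. We study one querying iteration, so $\theta$ is fixed at the current estimate. With $\ell=\log p(y|x,\theta)$, the information of a sample is

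$$A_x=\sum_{y=1}^c p(y|x,\theta)\,\nabla_\theta\ell\,\nabla_\theta^\top\ell .$$

The score has mean zero, so $A_x$ has rank at most $\rho:=c-1$. For a pool $X_p$ of size $N$ and a subset $S$, put

$$B=\frac1N\sum_{x\in X_p}A_x,\qquad \Sigma_S=\frac1{|S|}\sum_{x\in S}A_x,\qquad\Sigma_\varnothing=0 .$$

The Monte-Carlo FIR of [25], with diagonal loading $\delta>0$, is

$$F_\delta(S)=\operatorname{tr}\big[(\Sigma_S+\delta I)^{-1}(B+\delta I)\big].$$

As in the submodular guarantee, we measure the improvement over the empty batch. Multiplying by $\delta$, which does not affect approximation ratios, gives the *FIR reduction*

$$G_\delta(S):=\delta\,[F_\delta(\varnothing)-F_\delta(S)]=\operatorname{tr}[\Phi_S(B+\delta I)],\qquad \Phi_S:=\Sigma_S(\Sigma_S+\delta I)^{-1}.\tag{1}$$

The matrix $\Phi_S$ is increasing in $\Sigma_S$ in the semidefinite order. It satisfies $0\preceq\Phi_S\preceq P_S$, where $P_S$ is the orthogonal projector onto the range of $\Sigma_S$. At $\delta=0$ we use the limits $\Phi_S=P_S$ and $G_0(S)=\operatorname{tr}(P_SB)$.

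We make the following assumptions.

0. *(Input)* The matrices $A_x$ and the number $\delta$ are rational, and $B\ne0$. Running time is measured in their bit length.
1. *(Batches)* A batch consists of $k<N$ distinct members of the pool. Different members may have equal covariates.
2. *(Small batch size)* The largest possible rank of $\Sigma_S$, namely $r:=\rho k$, is less than $d$.

Let $\mathrm{OPT}_\delta$ be the maximum of $G_\delta$ over batches. An algorithm has *ratio* $\gamma$ if it returns a batch with $G_\delta(S)\ge\gamma\,\mathrm{OPT}_\delta$, with probability at least $2/3$ if it is randomized. If $H$ is the sum of the $r$ largest eigenvalues of $B$, then every batch satisfies

$$G_\delta(S)\le\operatorname{tr}(P_SB)+\delta\operatorname{tr}\Phi_S\le H+r\delta.\tag{2}$$

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $P_W$ is the projector onto the range of a matrix $W$.

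## 3 Background

### 3.1 Label Cover

A Label Cover instance consists of a bipartite graph, an alphabet, and a set $R_e$ of allowed label pairs for each edge $e$. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $R_e$.

**Theorem 1** ([3, 4, 24], in the regular form of [16]). *For every $\eta>0$, there is a polynomial-time reduction from 3SAT to Label Cover with the following properties. The graph is regular on each side, and its degrees and alphabet size are bounded in terms of $\eta$. A satisfiable formula gives an instance in which all edges can be satisfied. An unsatisfiable formula gives one in which no labeling satisfies more than a fraction $\eta$ of the edges.*

### 3.2 Some Properties of Gaussian Matrices

**Theorem 2** (see [10] for (a) and (b), and [20] for (c)). *Let $\Gamma$ be a $p\times q$ matrix of independent standard Gaussians, with $p\ge q$.*

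*(a) With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ lie within $\sqrt q+t$ of $\sqrt p$.*

*(b) If $f$ is $L$-Lipschitz in the Frobenius norm, then $\Pr[f(\Gamma)>\mathbb Ef(\Gamma)+t]\le e^{-t^2/(2L^2)}$.*

*(c) If $p>q+1$, then $\mathbb E\operatorname{tr}(\Gamma^\top\Gamma)^{-1}=q/(p-q-1)$.*

## 4 A Lower Bound for Reducing the Fisher Information Ratio

We first identify the least favorable spectrum of $B$. We then construct pools with this spectrum for which it is hard to tell whether any batch is substantially better than a random one.

### 4.1 The Least Favorable Spectrum

For $1\le k\le r<d$, define

$$w=\frac{k}{r+\sqrt{r(d-k)}},\qquad \gamma(d,k,r)=1-(1-w)^2,\qquad b=\frac{d-wr}{d-k}.\tag{3}$$

Here $0<w<k/r$ and $b>1$. Put

$$\lambda_+=\frac b{1-w}-1,\qquad\lambda_-=b-1,$$

so that $\lambda_+>\lambda_->0$. These quantities depend only on the ratios $d:k:r$. In the binary case $r=k$, with $\alpha=d/k$ and $s=\sqrt{\alpha-1}$, we have

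$$\gamma(d,k,k)=\gamma_*(\alpha):=1-\Big(\frac s{s+1}\Big)^2,\qquad b=1+\frac1{s(s+1)}.\tag{4}$$

**Lemma 1.** *Let $x_1,\dots,x_d\ge0$, $\kappa=\sum_i x_i/(1+x_i)$ and $\gamma=\gamma(d,k,r)$. Then*

$$\sum_{i=1}^d\frac{x_i^2}{1+x_i}\ \ge\ \gamma\sum_{i=1}^r x_i-(b^2-1)(k-\kappa).\tag{5}$$

*If $x_i=\lambda_+$ for $i\le r$ and $x_i=\lambda_-$ for $i>r$, then $\kappa=k$ and equality holds.*

*Proof.* Expanding both sides shows that

$$(d-wr)^2-(d-k)(d+k-\gamma r)=(k-wr)^2-w^2r(d-k).$$

The right side vanishes by (3), so $b^2(d-k)=d+k-\gamma r$.

Set $s_i=1-w$ for $i\le r$ and $s_i=1$ otherwise. Then $\sum s_i=b(d-k)$ and $\sum s_i^2=d-\gamma r$. Summing the inequalities

$$s_i^2(1+x_i)+\frac{b^2}{1+x_i}\ge2bs_i$$

gives

$$\sum_i x_i-\gamma\sum_{i\le r}x_i\ \ge\ 2b^2(d-k)-b^2(d-\kappa)-d+\gamma r=k-b^2(k-\kappa).$$

Subtracting $\kappa$ yields (5). For the stated two-level choice, $1+x_i=b/s_i$. Each inequality is then an equality, and $d-\kappa=\sum_i s_i/b=d-k$. ∎

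### 4.2 Establishing the Lower Bound

**Theorem 3.** *Fix $c\ge2$, a rational ratio $\alpha=d/k$, and $\varepsilon_0>0$. Put $d_0=d$ if $c=2$ and $d_0=d-2r$ if $c>2$, and assume $d_0>r$. There is $\delta_0>0$ such that, for every rational $\delta\in[0,\delta_0]$, no polynomial-time algorithm has ratio*

$$\gamma(d_0,k,r)+\varepsilon_0$$

*unless NP = RP.*

*For $c=2$, this holds for logistic regression at $\theta=0$, on pools of size $O(d)$ for which all eigenvalues of $B$ lie in $[\lambda_-/2,\,2\lambda_+]$. For $c>2$, it holds for log-linear classifiers.*

The proof uses two lemmas. The first encodes a formula in the linear dependencies of a matrix. A subscript $J$ selects a set of columns.

**Lemma 2.** *For every $\varepsilon\in(0,1)$, there are constants $C,\tau>0$ and a polynomial-time map from 3SAT formulas to integer matrices $T\in\mathbb Z^{k\times n}$ and $Z\in\mathbb Z^{m\times n}$, with $m,n\le Ck$ and $\|T\|,\|Z\|\le C$, such that:*

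*(i) If the formula is satisfiable, some $J$ of size $k$ has $T_J=I_k$ and $\operatorname{rank}Z_J\le\varepsilon k$.*

*(ii) If it is unsatisfiable, then $\dim T_J(\ker Z_J)\le\varepsilon k$ whenever $|J|\le k$.*

*(iii) Whenever $|J|\le k$, at most $\varepsilon k$ singular values of $Z_J$ lie in $(0,\tau)$.*

*The number $k$ can be made a multiple of any prescribed integer without changing $C$ or $\tau$.*

The proof is in Appendix A.

For the rest of this section, $\gamma$ and $\lambda_\pm$ are computed from $(d_0,k,r)$. Define the $d\times d$ matrices

$$D=\operatorname{diag}(\lambda_+I_r,\ \lambda_-I_{d_0-r},\ 0_{d-d_0}),\qquad 
D'=\begin{cases}D,&c=2,\\ \operatorname{diag}(0_{d_0},I_{2r}),&c>2.\end{cases}$$

Let $\Xi$ have $k$ independent $\mathcal N(0,D/d)$ columns. If $c>2$, append $r$ independent $\mathcal N(0,D'/d)$ columns. The second lemma bounds the part of $D$ captured by these columns. Its failure probability is small enough for a union bound over all batches.

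**Lemma 3.** *For every $\varepsilon>0$, there are $\xi,\beta>0$, depending only on $\alpha,c,\varepsilon$, such that for large $d$, with probability at least $1-e^{-\beta d^2}$,*

$$\sup_{\|E\|\le\xi}\operatorname{tr}(P_{\Xi+E}D)\le(\gamma\lambda_++\varepsilon)\,r .$$

The proof is in Appendix B.

*Proof of Theorem 3.* Take a small $\varepsilon<\lambda_-/2$ and set $\delta_0=\varepsilon$. The constants in the terms $O(\varepsilon)$ below depend only on $\alpha$ and $c$. Take $C,\tau$ from Lemma 2 and $\xi$ from Lemma 3, and fix an integer

$$K\ge \frac{2\sqrt{\lambda_+}\,C}{\tau\xi}.$$

Apply Lemma 2 with $k$ large and $d=\alpha k$ an integer.

Replace $T,Z$ by $T\otimes I_\rho$ and $Z\otimes I_\rho$. Each index $j$ now denotes a block of $\rho$ columns. The norms are unchanged, and (i)–(iii) hold with $I_r$ and $\varepsilon r$ in place of $I_k$ and $\varepsilon k$.

*The pool.* Let $\iota:\mathbb R^r\to\mathbb R^d$ be the inclusion of the first $r$ coordinates. Let $\Gamma$ be a $d\times\rho m$ matrix with independent $\mathcal N(0,1/d)$ entries, and put

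$$Y=\sqrt{\lambda_+}\,\iota T+K\,D'^{1/2}\Gamma Z .$$

Each pool point has information $VV^\top$ for a factor $V$. There are two kinds of points:

- $n$ *coded points*, with $V=\sqrt k\,Y_j$;
- $Md$ *background points*, with $V=D^{1/2}g$ for independent $g\sim\mathcal N(0,I_d)$.

By Theorem 2(a), with probability $1-o(1)$, the norm $\|Y\|$ is bounded by a constant independent of $M$. With the same probability, the empirical second-moment matrix of the vectors $g$ is within $O(M^{-1/2})$ of $I$. The coded points contribute a matrix of norm at most $\|Y\|^2/M$ to $B$, and they form a fraction at most $C/M$ of the pool. A sufficiently large constant $M$ therefore ensures

$$\|B-D\|\le\varepsilon\tag{6}$$

with probability $1-o(1)$. The pool has size $N=O(d)$.

*Satisfiable formulas.* Let $S$ consist of the coded points in the set $J$ of Lemma 2(i). The projector $\Pi$ onto $\ker Z_J$ has rank at least $(1-\varepsilon)r$, and

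$$\Sigma_S=Y_JY_J^\top\succeq Y_J\Pi Y_J^\top=\lambda_+\,\iota\Pi\iota^\top .$$

Thus $\Phi_S\succeq\frac{\lambda_+}{\lambda_++\delta}\,\iota\Pi\iota^\top$. By (1) and (6),

$$\mathrm{OPT}_\delta\ge\frac{\lambda_+}{\lambda_++\delta}(\lambda_+-\varepsilon)(1-\varepsilon)r\ge(\lambda_+-O(\varepsilon))\,r.\tag{7}$$

*Unsatisfiable formulas.* Fix a batch $S$, and let $J$ index its coded points. Split the right singular vectors of $Z_J$ into three groups, according to whether the singular value is zero, lies in $(0,\tau)$, or is at least $\tau$. By Lemma 2(ii) and (iii), the images of the first two groups under $Y_J$ span a space of dimension at most $2\varepsilon r$.

For the third group, write $Z_JW=Q\Lambda$, where $W,Q$ have orthonormal columns and $\Lambda\succeq\tau I$ is diagonal. Then

$$Y_JW(K\Lambda)^{-1}=D'^{1/2}\Gamma Q+E_0,\qquad \|E_0\|\le\frac{\sqrt{\lambda_+}\,C}{K\tau}\le\frac\xi2 .$$

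The matrix $Q$ does not depend on $\Gamma$. Hence $D'^{1/2}\Gamma Q$ consists of at most $\rho|J|$ independent $\mathcal N(0,D'/d)$ columns.

Append the $k-|J|$ background factors of $S$, divided by $\sqrt d$. Then append fresh Gaussian columns as needed to obtain a matrix distributed as $\Xi$, and pad $E_0$ with zero columns to obtain $E$. The range of $\Sigma_S$ lies in the sum of the range of $\Xi+E$ and a space of dimension at most $2\varepsilon r$. Therefore

$$\operatorname{tr}(P_SD)\le\operatorname{tr}(P_{\Xi+E}D)+2\varepsilon r\lambda_+ .$$

There are at most $2^N=e^{O(d)}$ batches. Lemma 3, a union bound, (2) and (6) show that, with probability $1-o(1)$,

$$\mathrm{OPT}_\delta\le(\gamma\lambda_++O(\varepsilon))\,r.\tag{8}$$

*Realization by a classifier.* Logistic regression at $\theta=0$ has $A_x=xx^\top/4$, so for $c=2$ we take $x=2V$.

For $c>2$, pad each factor with zeros to $\rho$ columns. Let $\zeta_1,\dots,\zeta_c\in\mathbb R^\rho$ be the vertices of a regular simplex whose uniform distribution has identity covariance. The classifier $p(y|x,\theta)\propto\exp(\theta^\top V_x\zeta_y)$ has information $V_xV_x^\top$ at $\theta=0$.

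*Finite precision.* Before forming the factors, round the scalar $\sqrt{k\lambda_+}$, the matrix $\sqrt kD'^{1/2}\Gamma$ and the background factors to rationals, with entrywise error at most $d^{-3}$. This can be sampled in polynomial time with failure probability $o(1)$. Since $T$ and $Z$ are unchanged, the kernel and dimension arguments remain exact. The rounding adds $o(1)$ to $\|E\|$, to (6), and to the coefficients of $r$ in (7) and (8). Rounding the $\zeta_y$ changes each $A_x$ by a factor $1\pm o(1)$ in the semidefinite order and preserves its range.

*Conclusion.* For small enough $\varepsilon$, the bound (7) multiplied by $\gamma+\varepsilon_0$ exceeds the bound (8). Since $G_\delta$ can be evaluated exactly, an algorithm of ratio $\gamma+\varepsilon_0$ would decide 3SAT with bounded error. This gives NP ⊆ BPP, which is equivalent to NP = RP. ∎

Rescaling all features and $\sqrt\delta$ by a common factor preserves approximation ratios. Without the normalization of the eigenvalues of $B$, the lower bound therefore holds for every fixed $\delta>0$.

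## 5 The Threshold in Practice

We now give algorithms that meet the lower bound (Section 5.1) and compare them with the methods discussed in [25] (Section 5.2).

### 5.1 Attaining the Threshold

Dividing every $A_x$ by $\delta>0$, we may assume $\delta=1$. Symmetric Gaussian elimination writes each $A_x/k$ as a sum of $\rho$ rational positive semidefinite matrices of rank at most one. Call these *pieces* $U_1,\dots,U_{\rho N}$. For a set $J$ of $k$ pieces, put

$$W_J=I+\sum_{j\in J}U_j,\qquad g(J)=\operatorname{tr}\big[(I-W_J^{-1})(B+I)\big].$$

Any batch containing the samples from which these pieces came has $G_1(S)\ge g(J)$.

> **Algorithm 1**
>
> **Inputs:** the matrices $A_x$, scaled so that $\delta=1$, and the batch size $k$.
>
> **Output:** a batch $S$.
>
> 1. Form the pieces, and consider the distribution $\Pr(J)\propto\det W_J$ on sets of size $k$.
> 2. Use conditional expectations to find $J$ with $g(J)\ge\mathbb Eg$.
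> 3. Return the samples from which the pieces in $J$ came, completed arbitrarily to a batch.

This distribution is a fixed-size version of the regularized determinantal process of Dereziński, Liang and Mahoney [12]. The derandomization follows Deshpande and Rademacher [14].

**Lemma 4.** *Algorithm 1 runs in deterministic polynomial time. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $B$. There is $t\in(0,1]$ such that, with $a_i=t\lambda_i/(1+t\lambda_i)$ and $\kappa=\sum_i a_i$,*

$$k-\kappa\le tr\qquad\text{and}\qquad G_1(S)\ge\sum_i(\lambda_i+1)a_i .$$

The proof is in Appendix C.

**Theorem 4.** *For any discriminative classifier and any $\delta>0$, Algorithm 1 has ratio at least*

$$\gamma(d,k,r)-b^2\,\frac{\delta}{\operatorname{tr}(B)/d}.$$

*Proof.* Take $\delta=1$. Apply Lemma 1 with $x_i=t\lambda_i$ and divide by $t$. Together with Lemma 4, this gives

$$G_1(S)\ge\gamma H-(b^2-1)r+\kappa.\tag{9}$$

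The right side is at least $\gamma(H+r)-b^2r$. The result follows from (2), the bound $H\ge r\operatorname{tr}(B)/d$, and $G_1\ge0$. ∎

The error term compares $\delta$ with the average eigenvalue of $B$, and involves no condition number. For binary classifiers and small batches, it can be removed. We use the following consequence of the classical determinant exchange method (see [19] for its analysis in optimal design).

**Lemma 5.** *For $c=2$ and $\delta=1$, one can find in deterministic polynomial time a batch $S'$ with $\operatorname{tr}\Phi_{S'}\ge\frac25\max_S\operatorname{tr}\Phi_S$.*

The proof is in Appendix D.

**Theorem 5.** *For $c=2$ and $d\ge43k$, a deterministic polynomial-time algorithm has ratio $\gamma_*(d/k)$ for every $\delta>0$.*

*Proof.* Take $\delta=1$, and return the better of the batches $S$ and $S'$ given by Algorithm 1 and Lemma 5. Put $\nu=b^2-1$. By (4), $\gamma\le1/4$ and $\nu\le1/20$.

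If $\kappa\ge(\gamma+\nu)k$, then (9) gives $G_1(S)\ge\gamma(H+k)\ge\gamma\,\mathrm{OPT}_1$.

Otherwise, $t\ge1-\kappa/k\ge7/10$. Since $t\le1$, we have $(\lambda_i+1)a_i\ge t\lambda_i$, so $G_1(S)\ge7H/10$. Also $G_1(S')\ge\operatorname{tr}\Phi_{S'}$. By (2),

$$\mathrm{OPT}_1\le\tfrac{10}7G_1(S)+\tfrac52G_1(S')\le4\max\{G_1(S),G_1(S')\}.$$

The ratio is therefore at least $1/4\ge\gamma$. ∎

**Corollary 1.** *Assume NP ≠ RP, and fix a rational $\alpha=d/k>1$.*

*(a) For binary classifiers, the supremum of the polynomial-time ratios on inputs with $\delta d/\operatorname{tr}B\le\varepsilon$ tends to $\gamma_*(\alpha)$ as $\varepsilon\to0$. This value is at least $1-1/e$ exactly when*

$$\alpha\le1+(\sqrt e-1)^{-2}=3.376\ldots$$

*(b) For binary classifiers and $\alpha\ge43$, the best ratio over all inputs with $\delta>0$ is exactly $\gamma_*(\alpha)$.*

*(c) The supremum of the polynomial-time ratios for choosing $k$ columns of a matrix $V$ with $d$ rows to maximize $\|P_SV\|_F^2$ is $\gamma_*(\alpha)$.*

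*(d) With $c$ classes, the limiting ratio defined in (a) is $(2+o(1))/\sqrt{(c-1)\alpha}$ as $\alpha/(c-1)\to\infty$.*

*Proof.* Parts (a), (b) and (d) follow from Theorems 3–5 and formulas (3) and (4). Part (c) is the case $\delta=0$, and its lower bound is in Theorem 3. Running Algorithm 1 with a positive loading $\delta$ gives $G_0(S)\ge\gamma H-b^2k\delta$, by (2) and (9). Taking $\delta$ small gives any ratio below $\gamma_*(\alpha)$. ∎

### 5.2 Some Existing Algorithms

**The submodular surrogate** ([18]; [25, Lemma 1]). For logistic regression at $\theta=0$, write $A_x=u_xu_x^\top$. Summing over the two labels, the surrogate to be maximized is

$$f(S)=-\sum_{x\in X_p\setminus S}\frac{\|u_x\|^4}{u_x^\top(\Sigma_S+\delta I)u_x}.$$

**Proposition 6.** *For $d=2$ and $k=1$, exact maximization of $f$ has no positive ratio for the FIR reduction.*

*Proof.* Let $n$ be a large fourth power and let $0<\delta\le1$. Take $n$ copies of $u=(1,0)$ and one point $u'=(2,n^{1/4})$. Then

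$$f(\{u'\})=-\frac n{4+\delta},\qquad f(\{u\})\le-\frac{n-1}{1+\delta},$$

so the surrogate selects $u'$. We have $G_\delta(\{u\})=(B_{11}+\delta)/(1+\delta)\ge1$. On the other hand, (2) gives

$$G_\delta(\{u'\})\le\frac{1}{n+1}\Big(\frac{4n}{4+\sqrt n}+4+\sqrt n\Big)+\delta=O(n^{-1/2})+\delta .$$

This tends to zero as $n\to\infty$ and $\delta\to0$. ∎

The example is consistent with the conditioning caveat in [25]. Under our assumptions $\Sigma_S$ is always singular, so small loading makes $\Sigma_S+\delta I$ ill conditioned whenever $\Sigma_S\neq0$.

**Greedy minimization of FIR** ([25, Algorithm 4]). This method repeatedly adds the sample that minimizes FIR itself. Despite the failure of the surrogate, it has a nearly optimal guarantee when $d/r$ is large.

**Proposition 7.** *For every pool and all sufficiently small $\delta$, greedy minimization of FIR returns a batch with*

$$G_0(S)\ge\Big(1-\exp\Big[-\frac{2k}{r+\sqrt{rd}}\Big]\Big)H .$$

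*Proof.* As $\delta\to0$, we have $\delta F_\delta(S)\to\operatorname{tr}[(I-P_S)B]$. Deleting selected samples from the pool, as done in [25], only rescales this limit. There are finitely many comparisons, so for small $\delta$ every step maximizes $G_0$.

Let $P$ be the current projector, and put $C_x=(I-P)A_x(I-P)$ and $R=(I-P)B(I-P)$. If $R=0$, the current value is $\operatorname{tr}B\ge H$ and we are done. Otherwise, adding a sample with $C_x\ne0$ gains

$$\operatorname{tr}(P_{C_x}R)\ge\frac{\operatorname{tr}(C_xR)}{\operatorname{tr}C_x}.$$

Averaging with weights proportional to $\operatorname{tr}C_x$, as in adaptive sampling [15], shows that the best gain is at least $\operatorname{tr}(R^2)/\operatorname{tr}R$.

Let $y$ be the sum of the $r$ largest eigenvalues of $R$. The matrix $R$ has the same spectrum as $B-B^{1/2}PB^{1/2}$, so $y\ge H-\operatorname{tr}(PB)$. With $v=\operatorname{tr}R$,

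$$\operatorname{tr}(R^2)\ge\frac{y^2}r+\frac{(v-y)^2}{d-r}=\frac{dy^2/r+v^2-2vy}{d-r}\ge\frac{2vy}{r+\sqrt{rd}}.$$

Each step thus multiplies $H-\operatorname{tr}(PB)$ by at most $1-2/(r+\sqrt{rd})$. ∎

The factor in Proposition 7 is asymptotic to the threshold as $d/r\to\infty$. Table 1 compares the two for binary classifiers.

**Table 1.** Ratios for the FIR reduction as $\delta\to0$, rounded down.

| $d/k$ | 2 | 5 | 10 | 50 | 101 |
|---|---|---|---|---|---|
| Threshold $\gamma_*$ (Algorithm 1) | 0.750 | 0.555 | 0.437 | 0.234 | 0.173 |
| Guarantee for greedy FIR | 0.563 | 0.460 | 0.381 | 0.219 | 0.165 |

## 6 Conclusion

For binary classifiers with small loading, the best polynomial-time guarantee for reducing FIR is determined by the number of parameters per query. It equals $3/4$ at $d=2k$, falls below $1-1/e$ near $d=3.38k$, and then decays like $2\sqrt{k/d}$. Unless NP = RP, no choice of surrogate can improve it.

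These results concern the reduction of FIR in one batch, at a fixed ratio $d/k$. They do not bound the approximation ratio for the FIR that remains. For $c>2$, our bounds match only asymptotically. For $c=2$ and $d<43k$, the exact threshold with unrestricted loading remains open.

## Appendix A. Proof of Lemma 2

Put $L=\lceil2/\varepsilon\rceil$, $L'=\lceil4L/\varepsilon\rceil$ and $\eta=\varepsilon/(2L'^2)$, and apply Theorem 1. Replace every edge by $L$ parallel copies, and let $k$ be the number of edges. Taking disjoint copies of the graph gives any required divisibility without changing the degrees or the value of the instance. For a vertex $v$, let $h_v=\deg(v)/L$.

The columns are indexed by triples $(e,a,a')$ with $e=uv$ and $(a,a')\in R_e$. We say that this column *uses* the pairs $(u,a)$ and $(v,a')$.

- In $T$, the column is the unit vector of $e$.
- The matrix $Z$ has a block of $h_v$ rows for each pair $(v,a)$. Number the columns using this pair by $j=1,2,\dots$, and give column $j$ the entries $(1,j,\dots,j^{h_v-1})$ in this block. All remaining entries of $Z$ are zero.

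The entries, and the numbers of nonzero entries in each row and column, are bounded in terms of $\varepsilon$. Hence the bounds on sizes and norms hold for some $C\ge2$. Vandermonde vectors are a standard device in hardness proofs for sparse linear dependencies, going back to McCormick [23].

*(i)* Take the columns specified by a satisfying labeling, ordered by edge. They use one block at each vertex, so

$$\operatorname{rank}Z_J\le\sum_vh_v=2k/L\le\varepsilon k.$$

*(ii)* Let $\mathcal L_v$ be the set of labels $a$ such that more than $h_v$ columns of $J$ use $(v,a)$. Each column uses two pairs, so

$$\sum_v\deg(v)\,|\mathcal L_v|\le2Lk.\tag{10}$$

Any $h_v$ of the Vandermonde vectors in a block are linearly independent. A vector in $\ker Z_J$ therefore vanishes on every column that uses a pair $(v,a)$ with $a\notin\mathcal L_v$. It follows that $T_J(\ker Z_J)$ is supported on the edges $e=uv$ for which $R_e$ meets $\mathcal L_u\times\mathcal L_v$.

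We count these edges by the usual list-decoding argument. By (10), at most $2Lk/L'\le\varepsilon k/2$ edges touch a vertex with more than $L'$ listed labels. Choosing labels independently and uniformly from the nonempty lists satisfies each of the others with probability at least $L'^{-2}$. There are thus at most $\eta L'^2k=\varepsilon k/2$ others.

*(iii)* We use an integrality argument familiar from Lück's approximation theorem [27]. The product of the nonzero eigenvalues of $Z_J^\top Z_J$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a positive integer. If $q$ singular values lie in $(0,\tau)$, then $1\le\tau^qC^k$. Taking $\tau=C^{-1/\varepsilon}$ gives $q\le\varepsilon k$. ∎

## Appendix B. Proof of Lemma 3

### B.1 The Expected Projection

We first show that

$$\mathbb E\operatorname{tr}(P_\Xi D)=\gamma\lambda_+r+O(\sqrt d).\tag{11}$$

Formulas of this type are due to Dereziński et al. [13]. We give the standard leave-one-out proof for our case.

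When $c>2$, the additional columns lie in $\ker D$ and are orthogonal to the first $k$ columns, so they contribute nothing. It suffices to consider the $d_0\times k$ matrix with rows $\sqrt{D_{ii}}\,g_i^\top$, where the $g_i\sim\mathcal N(0,I_k)$ are independent. Let $P$ be the projector onto its range, and put

$$W=\sum_iD_{ii}g_ig_i^\top,\qquad W_i=W-D_{ii}g_ig_i^\top,\qquad\vartheta=\operatorname{tr}W^{-1}.$$

The Sherman–Morrison formula gives

$$P_{ii}=\varphi_i(g_i^\top W_i^{-1}g_i),\qquad \varphi_i(x)=\frac{D_{ii}x}{1+D_{ii}x}.$$

Since $d_0/k>1$ is fixed, Theorem 2(a) gives $\|W_i^{-1}\|=O(1/d)$ except with probability $e^{-\Omega(d)}$. Conditionally on such a $W_i$, the variable $g_i^\top W_i^{-1}g_i$ has mean $\operatorname{tr}W_i^{-1}$ and variance $2\operatorname{tr}W_i^{-2}=O(1/d)$. Also $0\le\operatorname{tr}W_i^{-1}-\vartheta\le\|W_i^{-1}\|$. The functions $\varphi_i$ are bounded and uniformly Lipschitz on $[0,\infty)$, so

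$$\sum_i\mathbb E|P_{ii}-\varphi_i(\vartheta)|=O(\sqrt d).$$

By Lemma 1, $\sum_i\varphi_i(1)=k=\sum_iP_{ii}$. The differences $\varphi_i(\vartheta)-\varphi_i(1)$ all have the same sign. Therefore

$$\sum_i|\varphi_i(\vartheta)-\varphi_i(1)|=\Big|\sum_i\big(\varphi_i(\vartheta)-P_{ii}\big)\Big|,$$

and so $\sum_i\mathbb E|P_{ii}-\varphi_i(1)|=O(\sqrt d)$. The equality case of Lemma 1 gives $\sum_iD_{ii}\varphi_i(1)=\gamma\lambda_+r$, which proves (11).

### B.2 Concentration and Perturbation

Let $q\le d$ be the number of columns of $\Xi$. For $\eta>0$ and a $d\times q$ matrix $V$, define

$$\Psi(V)=VV^\top(VV^\top+\eta I)^{-1},\qquad \psi(V)=\operatorname{tr}[\Psi(V)D]+\lambda_+\big(q-\operatorname{tr}\Psi(V)\big).$$

The matrix $P_V-\Psi(V)$ is positive semidefinite, with trace at most $q-\operatorname{tr}\Psi(V)$. Hence

$$\operatorname{tr}(P_VD)\le\psi(V).\tag{12}$$

In the other direction,

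$$\psi(\Xi)\le\operatorname{tr}(P_\Xi D)+\lambda_+\eta\operatorname{tr}(\Xi^\top\Xi)^{-1}.$$

Theorem 2(c), applied to each of the orthogonal blocks, gives

$$\mathbb E\operatorname{tr}(\Xi^\top\Xi)^{-1}\le\frac{dk}{\lambda_-(d_0-k-1)}+\frac{dr}{r-1}=O(d).$$

By (11), a sufficiently small constant $\eta$ ensures $\mathbb E\psi(\Xi)\le(\gamma\lambda_++\varepsilon/3)r$ for large $d$.

With $R=(VV^\top+\eta I)^{-1}$, the derivative of $\Psi$ in direction $E$ is $\eta R(EV^\top+VE^\top)R$. We have $\|\eta R\|\le1$ and $\|RV\|\le1/(2\sqrt\eta)$. Since $\|D-\lambda_+I\|_F\le\lambda_+\sqrt d$, it follows that

$$|\psi(V+E)-\psi(V)|\le\lambda_+\sqrt{d/\eta}\;\|E\|_F.\tag{13}$$

The entries of $\Xi$ have standard deviations $O(d^{-1/2})$. As a function of the underlying standard Gaussians, $\psi(\Xi)$ therefore has a Lipschitz constant independent of $d$. By Theorem 2(b), it exceeds its mean by more than $\varepsilon r/3$ with probability at most $e^{-\beta d^2}$.

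Finally, $\|E\|\le\xi$ implies $\|E\|_F\le\xi\sqrt d$. For a small enough constant $\xi$, the right side of (13) is then at most $\varepsilon r/3$. Applying (12) to $\Xi+E$ completes the proof. ∎

## Appendix C. Proof of Lemma 4

Write $n=\rho N$ and $U_J=\sum_{j\in J}U_j$. A determinant is affine in the coefficient of each rank-one summand. Hence, for every matrix $C$,

$$\sum_{J\subseteq\{1,\dots,n\}}u^{|J|}(1-u)^{n-|J|}\det(C+U_J)=\det\Big(C+u\sum_jU_j\Big).\tag{14}$$

### C.1 The Expected Reduction

The matrix $\sum_jU_j$ has eigenvalues $\mu_i=N\lambda_i/k$, at most $n$ of which are nonzero. Pad the list of nonzero eigenvalues with zeros to length $n$, and put $\omega_i=1+\mu_i$. Let $e_j$ denote the elementary symmetric polynomials, and let $\omega_{-i}$ be the list with entry $i$ removed.

Work in an eigenbasis of $B$. Take $C$ diagonal, with entries $c_i$ on the range of $B$ and entries 1 elsewhere. With $z=u/(1-u)$, equation (14) becomes

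$$\sum_Jz^{|J|}\det(C+U_J)=\prod_{i=1}^n\big((1+z)c_i+z\mu_i\big),$$

where $c_i=1$ when $\mu_i=0$. At $C=I$, the coefficient of $z^k$ is $e_k(\omega)$. Its derivative in $c_i$ is $e_k(\omega_{-i})+e_{k-1}(\omega_{-i})$. Dividing the derivative by the coefficient gives $\mathbb E(W_J^{-1})_{ii}$. Thus, for $\mu_i>0$,

$$\mathbb E(I-W_J^{-1})_{ii}=\frac{\mu_i}{\omega_i}\pi_i,\qquad \pi_i:=\frac{\omega_ie_{k-1}(\omega_{-i})}{e_k(\omega)}.$$

Directions in $\ker B$ contribute zero. Consequently,

$$\mathbb Eg=\sum_{i=1}^n h_i\pi_i,\qquad h_i=\Big(\frac{k\mu_i}N+1\Big)\frac{\mu_i}{1+\mu_i},\qquad\sum_{i=1}^n\pi_i=k.\tag{15}$$

### C.2 Comparison with Independent Sampling

Passing between fixed-size and variable-size determinantal sampling is also central to [11]. Here an exact one-sided comparison is available. Since $k<n$, we can choose $z>0$ so that the numbers $p_i=z\omega_i/(1+z\omega_i)$ sum to $k$. Write

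$$\pi_i=\frac{\omega_i}{\omega_i+R_i},\qquad R_i=\frac{e_k(\omega_{-i})}{e_{k-1}(\omega_{-i})}.$$

Then $\pi_i\ge p_i$ exactly when $R_i\le1/z$.

Newton's inequality $e_{k-1}^2\ge e_ke_{k-2}$ shows that $e_k/e_{k-1}$ is nondecreasing in each variable. Hence $\omega_i\ge\omega_j$ implies $R_i\le R_j$. When the indices are ordered by increasing $\omega_i$, the differences $\pi_i-p_i$ therefore change sign at most once, from negative to nonnegative. They sum to zero, and $h_i$ increases with $\omega_i$. It follows that

$$\mathbb Eg\ge\sum_ih_ip_i .$$

Put $u=z/(1+z)$ and $t=uN/k$, so that $t\lambda_i=u\mu_i$. Direct substitution gives

$$\frac{\mu_i}{\omega_i}p_i=a_i,\qquad p_i=u+(1-u)a_i.$$

The first identity yields $\mathbb Eg\ge\sum_i(\lambda_i+1)a_i$. Summing the second gives $k=un+(1-u)\kappa$. Since $un=tr$, we obtain $k-\kappa\le tr\le k$, and in particular $t\le1$.

### C.3 Derandomization

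Suppose that the pieces in $J_0$ have been included and some others have been excluded. The conditional expectation of $g$ is determined by the sums

$$\sum_J\det W_J\qquad\text{and}\qquad\sum_J\det W_J\,\operatorname{tr}[W_J^{-1}(B+I)]$$

over the admissible sets $J$ of size $k$. These are the coefficients of $y^0$ and $y^1$ in $\sum_J\det(W_J+y(B+I))$.

Apply (14) to the undecided pieces, with $C=I+U_{J_0}+y(B+I)$. Interpolating in $y$ and in $z=u/(1-u)$ recovers these coefficients from polynomially many rational determinants. We can therefore decide the pieces one at a time without decreasing the conditional expectation. ∎

## Appendix D. Proof of Lemma 5

Write $A_x/k=u_xu_x^\top$ and $W_S=I+\sum_{x\in S}u_xu_x^\top$. Put

$$m=\max_x\|u_x\|^2,\qquad \eta=\frac{m}{5k(1+m)},\qquad \phi^*=\max_S\operatorname{tr}\Phi_S.$$

Since $\phi^*\ge m/(1+m)$, we have $k\eta\le\phi^*/5$.

Starting from any batch, exchange one sample whenever this multiplies $\det W_S$ by more than $1+\eta$. The determinant lies in $[1,(1+m)^k]$, so the process stops after $O(k^2(1+\log(1+m)))$ exchanges.

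Let $S'$ be the final batch, and put $W=W_{S'}$, $\tau_x=u_x^\top W^{-1}u_x$ and $\phi=\operatorname{tr}\Phi_{S'}$. Then $\phi=\sum_{x\in S'}\tau_x$, so some $x_0\in S'$ has $\tau_{x_0}\le\phi/k$. Exchanging $x_0$ for $x\notin S'$ multiplies the determinant by at least $(1-\tau_{x_0})(1+\tau_x)$. With $\varphi(t)=t/(1+t)$, the stopping condition gives

$$\varphi(\tau_x)\le1-\frac{1-\tau_{x_0}}{1+\eta}\le\frac\phi k+\eta .$$

For any batch $S$, let $V$ have columns $u_x$, $x\in S\setminus S'$. Using monotonicity, then $W\succeq I$, and then concavity of $\varphi$, we obtain

$$\begin{aligned}
\operatorname{tr}\Phi_S&\le\phi+\operatorname{tr}\big[W^{-1}-(W+VV^\top)^{-1}\big]\\
&\le\phi+\operatorname{tr}\varphi(V^\top W^{-1}V)\\
&\le\phi+\sum_{x\in S\setminus S'}\varphi(\tau_x)\ \le\ 2\phi+k\eta .
\end{aligned}$$

Thus $\phi^*\le2\phi+\phi^*/5$, which is the claim. ∎
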